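# On the Distribution of the Information Density of Log-Concave Random Vectors: Critical Exponent and Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For jointly Gaussian vectors the centered information density is symmetric, and its exponential moments of all orders $|\lambda|<1$ are bounded in terms of the rank of the cross-covariance matrix. We show how much of this survives when the joint density is only log-concave. If $m$ is the smaller of the two dimensions, the exponential moment of order $\lambda$ is bounded in terms of $m$ and $\lambda$ exactly when $-1<\lambda<(m+1)/(2m)$. At the upper end it is infinite for a uniform distribution on a polytope. We also determine the largest possible cumulant generating function for pairs of equal dimension ($-1<\lambda<1/2$) and for linear channels with independent log-concave input and noise ($|\lambda|<1$). The result is exact for $\lambda\le0$, and exact up to an additive term depending only on $\lambda$ for $\lambda>0$. In both classes the worst lower tail exponent is that of Gaussian vectors with twice as many canonical correlations, while the worst upper tail is heavier.

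## I. Introduction and Main Results

Let $\xi$ and $\eta$ be random vectors in $\mathbb R^p$ and $\mathbb R^q$ with joint probability density function (PDF) $f$ and marginal PDFs $f_\xi$ and $f_\eta$. Their information density is
$$
\mathrm i(\xi;\eta)=\log\frac{f(\xi,\eta)}{f_\xi(\xi)f_\eta(\eta)},
$$
and its mean is the mutual information $I(\xi;\eta)$. We often write just $\mathrm i$ and $I$. The deviations of $\mathrm i$ from $I$ govern channel coding at finite blocklength (Polyanskiy et al. [1]). We measure them by the cumulant generating function
$$
\Lambda(\lambda)=\log \mathrm E\,e^{\lambda(\mathrm i-I)}\in[0,\infty].
$$

For jointly Gaussian vectors the distribution of $\mathrm i$ is known. Pinsker [2] expressed it through the positive canonical correlations $\varrho_1,\dots,\varrho_r<1$, where $r$ is the rank of the cross-covariance matrix $R_{\xi\eta}$. Huffmann and Mittelbach [3] obtained its PDF, its distribution function and all central moments; see also Czyż et al. [4]. Their moment formula is equivalent to the equality in
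$$
\Lambda(\lambda)=-\frac12\sum_{j=1}^r\log(1-\varrho_j^2\lambda^2)\le-\frac r2\log(1-\lambda^2),\qquad|\lambda|<1. \tag{1}
$$
Thus the two tails are equal, and they obey a bound that involves neither the mutual information nor the larger of the two dimensions.

We ask how far these conclusions extend when Gaussianity is weakened to log-concavity. We call $(\xi,\eta)$ a *log-concave pair* if $f$ is log-concave, and we put $m=\min\{p,q\}$. We call it a *log-concave linear channel of rank $r$* if
$$
\eta=H\xi+\zeta,
$$
where $\xi$ and $\zeta$ are independent with log-concave PDFs and the matrix $H$ has rank $r\ge1$. Such a channel is a log-concave pair with $\operatorname{rank}R_{\xi\eta}=r$. Every dependent Gaussian pair with a joint PDF is of this form.

### A. Main theorems

Each theorem consists of upper bounds, proved in Section III, and a lower bound, proved by an example in Section IV. The first identifies the orders $\lambda$ for which a bound like (1) is possible at all.

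**Theorem 1 (Critical exponent).** *Let $m\in\mathbb N$ and $\lambda_m=\frac{m+1}{2m}$.*

*(i) For each $\lambda\in(-1,\lambda_m)$ there is a finite constant $C(m,\lambda)$ such that $\Lambda(\lambda)\le C(m,\lambda)$ for every log-concave pair with $\min\{p,q\}=m$.*

*(ii) For all $p,q$ with $\min\{p,q\}=m$ there is a pair, uniformly distributed on a convex polytope, with $\Lambda(\lambda)=\infty$ for all $\lambda\ge\lambda_m$.*

For $\lambda\le-1$, Gaussian pairs with $\varrho_1\to1$ already rule out a uniform bound. So the interval in (i) is exact.

The closest earlier work concerns the information content $-\log g(z)$ of a single vector $z$ with log-concave PDF $g$. Bobkov and Madiman [5] proved that it concentrates. Nguyen [6] and Wang [7] showed that its variance is at most the dimension, and Fradelizi, Madiman and Wang [8] found the optimal bound on its exponential moments. The information density is a signed sum of three information contents, so it concentrates too, as recorded by Hsieh and Cevher [9, Cor. 7]. Hölder's inequality and [8] bound $\Lambda$ for $-1<\lambda<1/2$, by a quantity that grows with $\max\{p,q\}$. Theorem 1 removes this dependence and gives the exact range. The next theorem gives explicit bounds, which are optimal for $p=q$ in the sense of its part (iii).

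**Theorem 2 (Log-concave pairs).** *Let*
$$
\psi(\lambda)=\begin{cases}-\log(1-\lambda^2)&\text{if }-1<\lambda\le0,\\[2pt](1-2\lambda)\log(1-2\lambda)-2(1-\lambda)\log(1-\lambda)&\text{if }0\le\lambda\le\frac12,\end{cases}
$$
*where $0\log0=0$.*

*(i) Every log-concave pair satisfies $\Lambda(\lambda)\le\frac{p+q}2\,\psi(\lambda)$ for $-1<\lambda\le\frac12$.*

*(ii) Every log-concave pair also satisfies*
$$
\Lambda(\lambda)\le\begin{cases}m\lambda\log\frac{1+\lambda}{1-\lambda}&\text{if }-1<\lambda\le0,\\[2pt]-m\lambda\log(1-2\lambda)&\text{if }0\le\lambda<\frac12.\end{cases}
$$

*(iii) For given $p$ and $q$, the supremum of $\Lambda(\lambda)$ over log-concave pairs is at least $m\psi(\lambda)$ if $-1<\lambda\le0$. If $0<\lambda<\frac12$, it is at least $m\psi(\lambda)-C(\lambda)$, where $C(\lambda)$ depends only on $\lambda$.*

For $p\ne q$ we do not determine the optimal function. For $\lambda\le0$, parts (ii) and (iii) locate it within a factor of two. For linear channels the answer is expressed by the rank, as in the Gaussian case.

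**Theorem 3 (Log-concave linear channels).** *Let*
$$
\psi_{\rm lin}(\lambda)=\begin{cases}-\log(1-\lambda^2)&\text{if }-1<\lambda\le0,\\[2pt]-\lambda\log(1-\lambda)&\text{if }0\le\lambda<1.\end{cases}
$$

*(i) Every log-concave linear channel of rank $r$, in any dimensions $p$ and $q$, satisfies $\Lambda(\lambda)\le r\,\psi_{\rm lin}(\lambda)$ for $|\lambda|<1$.*

*(ii) The supremum of $\Lambda(\lambda)$ over all these channels equals $r\,\psi_{\rm lin}(\lambda)$ if $-1<\lambda\le0$. If $0<\lambda<1$, it is at least $r\,\psi_{\rm lin}(\lambda)-C(\lambda)$, where $C(\lambda)$ depends only on $\lambda$.*

For $\lambda\le0$ this is the bound (1) with $r$ replaced by $2r$. The extremal limit distribution is the elementary one given in [3] for an even number of equal canonical correlations, with their common value tending to $1$. For $\lambda>0$ the doubled Gaussian bound fails once $r$ is large.

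### B. Special cases

For $\alpha>1$, the Rényi divergence of order $\alpha$ of the joint distribution from the product of the marginals is $I+\Lambda(\alpha-1)/(\alpha-1)$. For Gaussian pairs it is finite whenever $\alpha\le2$. Theorem 1 gives the log-concave counterpart.

**Corollary 1 (Rényi information).** *Let $\alpha>1$. This divergence is finite for all log-concave pairs with $\min\{p,q\}=m$ if and only if*
$$
\alpha<\frac32+\frac1{2m}.
$$
*In that case it exceeds $I$ by at most a constant depending on $m$ and $\alpha$.*

Theorems 2 and 3 give the worst-case large deviations.

**Corollary 2 (Tails).** *Let $k=(p+q)/2$ for a log-concave pair and $k=r$ for a log-concave linear channel. Let $t>0$, $w=\sqrt{1+t^2}$ and $v>1$. Then*
$$
\mathrm P(\mathrm i-I\le-kt)\le\Big(\frac{1+w}2\,e^{1-w}\Big)^k\qquad\text{in both cases,} \tag{2}
$$
$$
\mathrm P(\mathrm i-I\ge kt)\le\big(2e^{-t/2}-e^{-t}\big)^k\qquad\text{for pairs,} \tag{3}
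$$
$$
\mathrm P\big(\mathrm i-I\ge k(v-1+\log v)\big)\le e^{-k(v-1)^2/v}\qquad\text{for linear channels.} \tag{4}
$$
*All three exponents are exact. The supremum of each left side, over pairs with $p=q=k$ or channels of rank $k$ as applicable, is the right side times $e^{-o(k)}$ as $k\to\infty$ with $t$ and $v$ fixed.*

**Coding and variance.** By the dependence testing bound [1, Th. 17] there is a code with $n$ words and average error probability at most
$$
\mathrm E\min\{1,ne^{-\mathrm i}\}\le n^\mu e^{-\mu I+\Lambda(-\mu)},\qquad 0<\mu<1.
$$
With the value of $\mu$ used for (2), this is at most the right side of (2) whenever $\log n\le I-kt$. The input and the noise may have arbitrary memory.

Letting $\lambda\to0$ in Theorems 2(i) and 3(i) gives $\operatorname{var}(\mathrm i)\le2k$. For $p=q=k$, applying [6], [7] to the three information contents gives $(2+\sqrt2)^2k\approx11.7k$.

**Role of the assumptions.** The rank of $R_{\xi\eta}$ does not control general log-concave pairs. If the pairs $(\xi_j,\eta_j)$, $j=1,\dots,m$, are independent and uniform on a disc, then $R_{\xi\eta}=0$, but $\Lambda$ is $m$ times a function that is positive for $\lambda\neq0$.

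Log-concavity of the marginals alone gives no bound. Take the equal mixture of two standard bivariate Gaussian distributions with correlations $0$ and $\rho\to1$. Then $\mathrm i$ tends in probability to $-\log2$ on the first component and to $\infty$ on the second. Hence $\mathrm E|\mathrm i-I|\to\infty$, and $\Lambda(\lambda)\to\infty$ for every $\lambda\ne0$.

Section II collects the tools, and Section III proves the upper bounds. Section IV constructs the examples and proves Corollary 2. Section V is a summary.

## II. Preliminaries

### A. Log-Concave Densities

We take every log-concave PDF to vanish outside the interior of its support, and we write $h$ for differential entropy.

The Prékopa–Leindler inequality [10] states the following. If $0<s<1$ and measurable functions $u,v,w\ge0$ on $\mathbb R^d$ satisfy $w((1-s)z+sz')\ge u(z)^{1-s}v(z')^s$ for all $z,z'$, then
$$
\int w\ge\Big(\int u\Big)^{1-s}\Big(\int v\Big)^s. \tag{5}
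$$
It implies that surjective linear images of log-concave vectors, and in particular marginals, are log-concave.

A log-concave PDF $g$ on $\mathbb R^d$ is bounded and $g\log g$ is integrable. Moreover,
$$
e^{-h(g)}\le\sup g\le e^{d-h(g)}, \tag{6}
$$
$$
\int g^\beta\le\beta^{-d}(\sup g)^{\beta-1},\qquad0<\beta\le1. \tag{7}
$$
The first inequality in (6) is immediate, and the second is [8, Cor. 4.5]. For (7), integrate $g(\beta z+(1-\beta)z_0)\ge g(z)^\beta g(z_0)^{1-\beta}$ over $z$ and take the supremum over $z_0$.

### B. Entropy and Divergence

Let $P$ have a log-concave PDF. We call a probability measure $Q$ *admissible* if $\mathrm dQ/\mathrm dP$ exists and lies between two positive constants. This property passes to marginal and conditional distributions, and it makes all entropies below finite. We write $D(Q\|P)$ for the relative entropy and $\delta h=h_Q-h_P$ for the change of an entropy or conditional entropy.

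Put $\Delta(s)=e^s-1-s\ge0$. Maximizing over $s$ gives
$$
cs-w\Delta(s)\le\chi(c,w):=(c+w)\log\Big(1+\frac cw\Big)-c,\qquad w>0,\ c\ge-w. \tag{8}
$$

For a single block, the next lemma is the zero-curvature case of an inequality of Bolley, Gentil and Guillin [11, Sec. 2]. The proof is the classical transport argument of Knothe [12]; compare Talagrand [13] and Cordero-Erausquin [14]. We include it for completeness.

**Lemma 1 (Divergence and conditional entropies).** *Split the coordinates of $\mathbb R^d$ into blocks $z^{(1)},\dots,z^{(n)}$ of dimensions $d_1,\dots,d_n$. For every admissible $Q$,*
$$
D(Q\|P)\ge\sum_{j=1}^nd_j\,\Delta\Big(\frac{\delta h(z^{(j)}\mid z^{(1)},\dots,z^{(j-1)})}{d_j}\Big).
$$

*Proof.* By the chain rule and the convexity of $\Delta$, it suffices to treat blocks of dimension one. Put $\delta_j=\delta h(z_j\mid z_{<j})$. Let $f$ and $g$ be the PDFs of $P$ and $Q$, and let $\Omega=\{f>0\}$.

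Let $T$ be the Knothe map from $P$ to $Q$. Its component $T_j(z_1,\dots,z_j)$, as a function of $z_j$, is the increasing map that carries $f(\cdot\mid z_{<j})$ to $g(\cdot\mid T_{<j})$. These conditional PDFs are locally bounded above and away from zero on the open intervals where they are positive. So $T_j$ is locally bi-Lipschitz in $z_j$, and almost everywhere
$$
\tau_j:=\frac{\partial T_j}{\partial z_j}=\frac{f(z_j\mid z_{<j})}{g(T_j\mid T_{<j})}.
$$
Hence $\mathrm E_P\log\tau_j=\delta_j$.

For $0<t<1$ the map $S(z)=(1-t)z+tT(z)$ is also triangular and increasing. Substituting successively in $z_d,\dots,z_1$ gives
$$
\int_\Omega f(S(z))\prod_j(1-t+t\tau_j)\,\mathrm dz\le1.
$$
By log-concavity, $f(S(z))\ge f(z)^{1-t}f(T(z))^t$. Jensen's inequality therefore yields
$$
t\,(\mathrm E_Q\log f-\mathrm E_P\log f)+\sum_j\mathrm E_P\log(1-t+t\tau_j)\le0.
$$
The first term equals $-t\big(D(Q\|P)+\sum_j\delta_j\big)$. Since $s\mapsto\log(1-t+te^s)$ is convex, the $j$-th summand is at least $\log(1-t+te^{\delta_j})$. Divide by $t$ and let $t\to0$. $\square$

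**Lemma 2 (Gibbs variational principle).** *If $u$ is $P$-integrable, then*
$$
\log\mathrm E_Pe^u\le\sup_{Q\ \mathrm{admissible}}\big(\mathrm E_Qu-D(Q\|P)\big).
$$

*Proof.* Let $u_n$ be $u$ truncated to $[-n,n]$, and let $Q_n\propto e^{u_n}P$. Then $Q_n$ is admissible and $\log\mathrm E_Pe^{u_n}=\mathrm E_{Q_n}u_n-D(Q_n\|P)$. We have $u_n>u$ only where $u<-n$, so
$$
\mathrm E_{Q_n}(u_n-u)\le e^{-n}\,\mathrm E_P|u|\big/\mathrm E_Pe^{u_n}.
$$
The denominator is at least $e^{-\mathrm E_P|u|}$, so the right side tends to zero. Fatou's lemma finishes the proof. $\square$

## III. Proofs of Main Results

Throughout, $P$ is the distribution of $(\xi,\eta)$.

### A. Proof of Theorem 1(i)

The case $\lambda\le0$ follows from Theorem 2(ii), whose proof does not use this subsection. Let $0<\lambda<\lambda_m$. By symmetry assume $p=m$. Scaling $\xi$ does not change $\mathrm i$, so assume $h(\xi\mid\eta)=0$. Then $I=h(\xi)$, and (6) gives
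$$
e^{\mathrm i-I}\le XY,\qquad\text{where}\quad X=f(\xi\mid\eta),\quad Y=\frac{A}{f_\xi(\xi)},\quad A=\sup f_\xi. \tag{9}
$$
We bound the probability that $X$ is large, and then the moments of $Y$ on this event. Below, $C$ denotes constants depending only on $m$.

*Step 1: A set of typical outputs.* Let $Q$ be admissible and $b=h_Q(\xi\mid\eta)/m$. Then $\mathrm E_Q\log X\le-mb$, because conditional relative entropy is nonnegative. Lemma 1 with the blocks $(\eta,\xi)$ gives $D(Q\|P)\ge m\Delta(b)$. Thus
$$
\mathrm E_Q\log X-D(Q\|P)\le m(1-e^b)\le m,
$$
and Lemma 2 shows that $\mathrm EX\le e^m$.

The function $f_*(y)=\sup_xf(x,y)$ is log-concave, and it is positive exactly where $f_\eta$ is. On this set put $L(y)=f_*(y)/f_\eta(y)$, so that $X\le L(\eta)$. By (6) and Jensen's inequality, $L(y)\le e^m\,\mathrm E[X\mid\eta=y]$. Hence
$$
\mathrm E\log L(\eta)\ge0,\qquad 1\le N:=\mathrm EL(\eta)=\int f_*\le e^{2m}.
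$$
Fix $M=M(m)\ge1$ with $e^{2m}(1+\log M)/M\le\frac12$, and let $\mathcal G=\{y:f_\eta(y)>0,\ L(y)\le M\}$. Then
$$
\mathrm P(\eta\in\mathcal G)\ge\frac12,\qquad\int_{\mathcal G}f_*\ge\frac12. \tag{10}
$$
The first bound is Markov's inequality. For the second, note that $(1+\log u)/u$ is at most $1$ and decreases for $u\ge1$. Therefore
$$
1\le\mathrm E\big(1+\log L(\eta)\big)\le\int_{\mathcal G}f_*+\frac{1+\log M}M\,N.
$$

*Step 2: Truncating the conditional PDF.* Fix $0<s<1$. For an arbitrary point $(x,y)$ and a point $(x',y')$ with $y'\in\mathcal G$, write $(x_s,y_s)=(1-s)(x,y)+s(x',y')$. Log-concavity gives
$$
f_\eta(y_s)=s^m\int f\big((1-s)x+su,\,y_s\big)\,\mathrm du\ge s^mf(x,y)^{1-s}\int f(u,y')^s\,\mathrm du.
$$
The last integral is at least $f_*(y')^{s-1}f_\eta(y')\ge f_*(y')^s/M$. Taking the supremum over $x$, we obtain
$$
Ms^{-m}f_\eta(y_s)\ge f_*(y)^{1-s}f_*(y')^s.
$$
Define the truncated functions
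$$
g(x,y)=\min\{f(x,y),\,Ms^{-m}f_\eta(y)\},\qquad g_*(y)=\min\{f_*(y),\,Ms^{-m}f_\eta(y)\}.
$$
Since $f\le f_*$ and both are log-concave, it follows that for $y'\in\mathcal G$
$$
g(x_s,y_s)\ge f(x,y)^{1-s}f(x',y')^s,\qquad g_*(y_s)\ge f_*(y)^{1-s}f_*(y')^s. \tag{11}
$$
Let $\mathcal E_s$ be the event $\{X>2Ms^{-m}\}$.

*Step 3: The probability of $\mathcal E_s$.* By (5), (10) and (11), we have $\int g_*\ge N(2N)^{-s}$. Hence
$$
\int(f_*-g_*)\le sN\log(2N)\le Cs.
$$
Where $L>2Ms^{-m}$, we have $f_*-g_*\ge Ms^{-m}f_\eta$. As $X\le L(\eta)$, this gives
$$
\mathrm P(\mathcal E_s)\le Cs^{m+1}. \tag{12}
$$

*Step 4: The moments of $Y$ on $\mathcal E_s$.* Let $f_{\mathcal G}(x)=\int_{\mathcal G}f(x,y)\,\mathrm dy$ and $g_\xi(x)=\int g(x,y)\,\mathrm dy$. Both are at most $f_\xi(x)$. By (10) and (7),
$$
\frac12\le\int f_{\mathcal G}\le(\sup f_{\mathcal G})^{1/2}\int f_\xi^{1/2}\le2^m\Big(\frac{\sup f_{\mathcal G}}A\Big)^{1/2}.
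$$
So there is a point $x'$ with $f_{\mathcal G}(x')\ge cA$, where $c=4^{-m-2}$. For fixed $x$, apply (5) in the variable $y$ to the first inequality of (11). This gives
$$
g_\xi\big((1-s)x+sx'\big)\ge f_\xi(x)^{1-s}(cA)^s\ge c^sf_\xi(x).
$$
Let $0<\mu<1$ and $\beta=1-\mu$. Raising to the power $\beta$ and integrating over $x$ yields
$$
\int g_\xi^\beta\ge(1-s)^mc^s\int f_\xi^\beta\ge(1-Cs)\int f_\xi^\beta.
$$
On $\mathcal E_s$ we have $f\le2(f-g)$. Concavity of $u\mapsto u^\beta$ gives $\beta f_\xi^{-\mu}(f_\xi-g_\xi)\le f_\xi^\beta-g_\xi^\beta$ where $f_\xi>0$. Together with (7), these facts show that
$$
\mathrm E[Y^\mu;\mathcal E_s]\le\frac{2A^\mu}\beta\int\big(f_\xi^\beta-g_\xi^\beta\big)\le C\beta^{-m-1}s. \tag{13}
$$

*Step 5: Summation.* Since $\lambda<\lambda_m\le1$, we can choose $\mu\in(\lambda,1)$, depending only on $m$ and $\lambda$, such that
$$
\kappa:=m+1-m\lambda(1+1/\mu)>0.
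$$
Let $C'$ denote constants depending only on $m$ and $\lambda$. On $\mathcal E_s\setminus\mathcal E_{s/2}$ we have $X\le Cs^{-m}$. Hölder's inequality with (12) and (13) gives
$$
\mathrm E\big[(XY)^\lambda;\mathcal E_s\setminus\mathcal E_{s/2}\big]\le C's^{-m\lambda}\,s^{\lambda/\mu}\,s^{(m+1)(1-\lambda/\mu)}=C's^\kappa.
$$
These bounds are summable over $s=2^{-1},2^{-2},\dots$. Outside $\mathcal E_{1/2}$ we have $X\le C$, and $\mathrm EY^\lambda\le(1-\lambda)^{-m}$ by (7). Thus $\mathrm E(XY)^\lambda\le C'$, and (9) proves the claim. $\blacksquare$

### B. Proof of Theorem 2(i) and (ii)

Let $Q$ be admissible and $D=D(Q\|P)$. Let $D_\xi$ and $D_\eta$ be the relative entropies of the two marginals, and put $J=I_Q(\xi;\eta)-I$. Writing each PDF in the definition of $\mathrm i$ in terms of the corresponding PDF of $Q$ gives
$$
\mathrm E_Q\mathrm i-I=J+D_\xi+D_\eta-D.
$$
By Lemma 2 it suffices to bound, uniformly in $Q$, the quantity
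$$
G=\lambda J+\lambda(D_\xi+D_\eta)-(1+\lambda)D. \tag{14}
$$
Put
$$
a=\frac{\delta h(\xi)}p,\qquad a'=\frac{\delta h(\eta\mid\xi)}q,\qquad b=\frac{\delta h(\eta)}q,\qquad b'=\frac{\delta h(\xi\mid\eta)}p.
$$
Then
$$
J=p(a-b')=q(b-a'). \tag{15}
$$
We apply Lemma 1 to the pair in both orders, and to each marginal:
$$
D\ge p\Delta(a)+q\Delta(a'),\qquad D\ge q\Delta(b)+p\Delta(b'), \tag{16}
$$
$$
D_\xi\ge p\Delta(a),\qquad D_\eta\ge q\Delta(b). \tag{17}
$$

*Part (i).* We average the two expressions in (15) and the two inequalities in (16). For $\lambda=-\mu$ with $0<\mu<1$, this and (17) give
$$
\begin{aligned}
G\le{}&\frac p2\big[-\mu a-(1+\mu)\Delta(a)+\mu b'-(1-\mu)\Delta(b')\big]\\
&+\frac q2\big[-\mu b-(1+\mu)\Delta(b)+\mu a'-(1-\mu)\Delta(a')\big].
\end{aligned}
$$
By (8), each bracket is at most $\chi(-\mu,1+\mu)+\chi(\mu,1-\mu)=-\log(1-\mu^2)$.

For $0<\lambda\le\frac12$, the inequalities $D_\xi,D_\eta\le D$ give
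$$
G\le\lambda J-(1-\lambda)D. \tag{18}
$$
The same averaging and (8) yield
$$
G\le\frac{p+q}2\big[\chi(\lambda,1-\lambda)+\chi(-\lambda,1-\lambda)\big]=\frac{p+q}2\,\psi(\lambda).
$$

*Part (ii).* Assume $p=m$. We use $J=m(a-b')$, together with $D\ge D_\xi\ge m\Delta(a)$, $D\ge m\Delta(b')$ and $D_\eta\ge0$. For $\lambda=-\mu$ with $0<\mu<1$, (14) and (8) give
$$
G\le m\Big[\chi\Big(-\mu,\frac{1+\mu}2\Big)+\chi\Big(\mu,\frac{1-\mu}2\Big)\Big]=m\mu\log\frac{1+\mu}{1-\mu}.
$$
For $0<\lambda<\frac12$, write $(1-\lambda)D=(\frac12-\lambda)D+\frac12D$ in (18). Then
$$
G\le m\big[\chi(\lambda,\tfrac12-\lambda)+\chi(-\lambda,\tfrac12)\big]=-m\lambda\log(1-2\lambda).\qquad\blacksquare
$$

### C. Proof of Theorem 3(i)

Here $\mathrm i=\log f_\zeta(\zeta)-\log f_\eta(\eta)$. This depends on the input only through $H\xi$, and it is unchanged by an invertible linear map of the output. We may therefore assume that $p=r$ and
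$$
\eta=(\eta',\eta'')=(\xi+\zeta',\ \zeta'')\in\mathbb R^r\times\mathbb R^{q-r}.
$$
Under $P$, the vector $\eta''$ is independent of $\xi$. It is absent if $q=r$.

For admissible $Q$ define $a,a',b,b'$ by
$$
\begin{aligned}
ra&=\delta h(\xi\mid\eta''),& ra'&=\delta h(\eta'\mid\xi,\eta''),\\
rb&=\delta h(\eta'\mid\eta''),& rb'&=\delta h(\xi\mid\eta',\eta'').
\end{aligned}
$$
Put $\tilde J=J-I_Q(\xi;\eta'')$ and $\tilde D_\xi=D_\xi+I_Q(\xi;\eta'')$. Then (14) holds with $\tilde J$ and $\tilde D_\xi$ in place of $J$ and $D_\xi$. So do (15)–(17), with both $p$ and $q$ replaced by $r$:

- Identity (15) holds because $\tilde J$ is the change of $I(\xi;\eta'\mid\eta'')$.
- The inequalities (16) and the bound on $D_\eta$ follow from Lemma 1, with $\eta''$ as the first block and its term dropped.
- The quantity $\tilde D_\xi$ is the $Q$-average of $D(Q_{\xi\mid\eta''}\|P_\xi)$. Lemma 1 for each value of $\eta''$, followed by Jensen's inequality, gives $\tilde D_\xi\ge r\Delta(a)$.

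For $\lambda\le0$ the calculation for Theorem 2(i) now proves the claim.

For $\lambda>0$ we need one more inequality. Put $rc=\delta h(\zeta'\mid\eta'')$. Then $I_Q(\xi;\zeta'\mid\eta'')=r(c-a')$, so $c\ge a'$. In the coordinates $(\xi,\zeta)$ the measure $P$ is a product. Hence
$$
D=D_\xi+D(Q_\zeta\|P_\zeta)+I_Q(\xi;\eta'')+I_Q(\xi;\zeta'\mid\eta'').
$$
Lemma 1 for the noise, with the blocks $(\zeta'',\zeta')$, gives $D(Q_\zeta\|P_\zeta)\ge r\Delta(c)$. Therefore
$$
D-\tilde D_\xi\ge r\Delta(c)+r(c-a')=r(e^c-1-a')\ge r\Delta(a').
$$
With $D_\eta\le D$ we obtain, for $0<\lambda<1$,
$$
G\le\lambda\tilde J-\lambda r\Delta(a')-(1-\lambda)D.
$$
Let $\omega=(1-\lambda)/(2-\lambda)$. This weight satisfies $(1-\lambda)(1-\omega)=\omega$ and $\lambda+(1-\lambda)\omega=1-\omega$. In both (15) and (16), give the first relation weight $\omega$ and the second weight $1-\omega$. Then
$$
\begin{aligned}
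\frac Gr\le{}&\omega\big[\lambda a-(1-\lambda)\Delta(a)-\lambda b'-\Delta(b')\big]\\
&+(1-\omega)\big[\lambda b-(1-\lambda)\Delta(b)-\lambda a'-\Delta(a')\big].
\end{aligned}
$$
By (8), each bracket is at most $\chi(\lambda,1-\lambda)+\chi(-\lambda,1)=-\lambda\log(1-\lambda)$. $\blacksquare$

## IV. Extremal Examples

Each example is a family of log-concave pairs with a size $k\in\mathbb N$ and a parameter $\varepsilon\in(0,1]$. In each case we find constants $c_\varepsilon$ and a centered random variable $\nu$ such that $\mathrm i_\varepsilon-c_\varepsilon\to\nu$ almost surely as $\varepsilon\to0$.

This implies $\mathrm i_\varepsilon-I_\varepsilon\to\nu$. Indeed, Theorem 2(i) shows that $\mathrm i_\varepsilon-I_\varepsilon$ is bounded in $L^2$. By tightness, $I_\varepsilon-c_\varepsilon$ stays bounded. So $\mathrm i_\varepsilon-c_\varepsilon$ is bounded in $L^2$, and its mean tends to $\mathrm E\nu=0$. Fatou's lemma now gives
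$$
\liminf_{\varepsilon\to0}\Lambda_\varepsilon(\lambda)\ge\log\mathrm Ee^{\lambda\nu},\qquad\liminf_{\varepsilon\to0}\mathrm P\big(\pm(\mathrm i_\varepsilon-I_\varepsilon)>u\big)\ge\mathrm P(\pm\nu>u). \tag{19}
$$
Appending independent uniform coordinates to $\xi$ or $\eta$ leaves $\mathrm i$ unchanged, so the examples extend to larger dimensions.

Below, $\vartheta$ is uniform on $[0,1]^k$, and the $O(1)$ terms are bounded in $k$ for fixed $\lambda$.

### A. Twice the Gaussian Rank

Exponential vectors are extremal for the information content [8], and we use them as both input and noise. Let $\xi$ and $\zeta$ be independent, each with $k$ independent standard exponential coordinates. Put $\eta=\xi+\varepsilon\zeta$. Then
$$
\mathrm i+k\log\varepsilon=\log f_\zeta(\zeta)-\log\int f_\xi\big(\xi+\varepsilon(\zeta-z)\big)f_\zeta(z)\,\mathrm dz.
$$
By dominated convergence the right side tends to $\nu_1=\sum_j(\xi_j-\zeta_j)$, and
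$$
\log\mathrm Ee^{\lambda\nu_1}=-k\log(1-\lambda^2),\qquad|\lambda|<1. \tag{20}
$$
This is (1) with $2k$ canonical correlations tending to $1$. By (19), it proves Theorems 2(iii) and 3(ii) for $\lambda\le0$.

### B. A Linear Channel with Observed Noise Level

Let $\xi$ be as before, and let $\sigma$ have the PDF $s^ke^{-s}/k!$ on $(0,\infty)$. Take $\xi,\sigma,\vartheta$ independent and put
$$
\eta=(\xi+\varepsilon\sigma\vartheta,\ \sigma)\in\mathbb R^{k+1}.
$$
The noise $(\varepsilon\sigma\vartheta,\sigma)$ has a PDF proportional to $e^{-s}$ on the convex cone $\{(z,s):0<z_j<\varepsilon s\text{ for all }j\}$. So this is a log-concave linear channel of rank $k$. We have
$$
\mathrm i+k\log\varepsilon=-k\log\sigma-\log\int_{[0,1]^k}f_\xi\big(\xi+\varepsilon\sigma(\vartheta-u)\big)\,\mathrm du.
$$
By dominated convergence the centered limit is
$$
\nu_2=\sum_j(\xi_j-1)-k(\log\sigma-\mathrm E\log\sigma).
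$$
Since $\mathrm E\log\sigma=\log k+O(1/k)$, Stirling's formula gives, for $\lambda<1$,
$$
\begin{aligned}
\log\mathrm Ee^{\lambda\nu_2}&=-k\lambda-k\log(1-\lambda)+\log\frac{\Gamma(k+1-k\lambda)}{\Gamma(k+1)}+k\lambda\,\mathrm E\log\sigma\\
&=-k\lambda\log(1-\lambda)+O(1).
\end{aligned}\tag{21}
$$
This completes the proof of Theorem 3(ii).

### C. A Polytope with Critical Upper Tail

Let $\eta$ have the PDF $\gamma y_1^k$ on the simplex $\{y\in(0,\infty)^k:\sum_jy_j<1\}$, where $\gamma$ is the normalizing constant. Then $\eta_1$ has the beta distribution with parameters $k+1$ and $k$. With $\vartheta$ independent of $\eta$, put
$$
\xi=\eta+\varepsilon\eta_1\vartheta.
$$
The conditional PDF of $\xi$ given $\eta=y$ equals $(\varepsilon y_1)^{-k}$ on a cube. Hence $(\xi,\eta)$ is uniform on the polytope
$$
\Big\{(x,y):\ y_j>0,\quad\sum_jy_j<1,\quad0<x_j-y_j<\varepsilon y_1\Big\}.
$$
When $\eta_1$ is small, the conditional PDF of $\xi$ is large and its marginal PDF is small, and both effects increase $\mathrm i$.

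For fixed $u$, the map $y\mapsto y+\varepsilon y_1u$ has determinant $1+\varepsilon u_1$. So for $x_1>0$,
$$
f_\xi(x)=\int_{[0,1]^k}f_\eta\Big(x-\frac{\varepsilon x_1u}{1+\varepsilon u_1}\Big)\frac{\mathrm du}{1+\varepsilon u_1}\le\gamma x_1^k. \tag{22}
$$
Since $\xi_1\le2\eta_1$, it follows that
$$
e^{\mathrm i}\ge\gamma^{-1}(2\varepsilon)^{-k}\,\eta_1^{-2k}.
$$
The PDF of $\eta_1$ is of exact order $y_1^k$ near zero. Therefore $\mathrm Ee^{\lambda\mathrm i}=\infty$ whenever $2k\lambda\ge k+1$. With $k=m$ and any fixed $\varepsilon$, this proves Theorem 1(ii).

As $\varepsilon\to0$, dominated convergence in (22) gives $f_\xi(\xi)\to\gamma\eta_1^k$ almost surely. The centered limit is therefore
$$
\nu_3=-2k(\log\eta_1-\mathrm E\log\eta_1).
$$
Since $\mathrm E\log\eta_1=-\log2+O(1/k)$, Stirling's formula gives, for $\lambda<\frac12$,
$$
\begin{aligned}
\log\mathrm Ee^{\lambda\nu_3}&=\log\frac{\Gamma(k+1-2k\lambda)\,\Gamma(2k+1)}{\Gamma(k+1)\,\Gamma(2k+1-2k\lambda)}+2k\lambda\,\mathrm E\log\eta_1\\
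&=k\big[(1-2\lambda)\log(1-2\lambda)-2(1-\lambda)\log(1-\lambda)\big]+O(1).
\end{aligned}\tag{23}
$$
This completes the proof of Theorem 2(iii).

### D. Proof of Corollary 2

The bounds (2), (3) and (4) are Chernoff bounds based on Theorems 2(i) and 3(i). The optimal parameters are, respectively,
$$
\lambda=-\frac{w-1}t,\qquad\lambda=\frac{1-e^{-t/2}}{2-e^{-t/2}},\qquad\lambda=1-\frac1v.
$$

For the lower bounds we use the following case of the Gärtner–Ellis theorem [15, Th. 2.3.6]. Let $\nu$ depend on $k$, and suppose that $k^{-1}\log\mathrm Ee^{\lambda\nu}\to\Psi(\lambda)\in(-\infty,\infty]$ for every $\lambda$. Suppose that $\Psi$ is finite, smooth and strictly convex on an open interval containing $0$ and $\lambda_0>0$. Then, with $t_0=\Psi'(\lambda_0)$,
$$
k^{-1}\log\mathrm P(\nu>kt_0)\to\Psi(\lambda_0)-\lambda_0t_0.
$$
By the exact formulas in (20), (23) and (21), this applies to $-\nu_1$, $\nu_3$ and $\nu_2$, and it gives the three Chernoff exponents. The second inequality in (19) transfers them to the information densities. $\blacksquare$

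## V. Summary of Contributions

We determined how far the Gaussian bound (1) extends to log-concave vectors. A bound that is free of the mutual information and of the larger dimension holds exactly for $-1<\lambda<(m+1)/(2m)$, and a polytope shows that the upper limit cannot be reached. The table gives the limit of $k^{-1}\sup\Lambda(\lambda)$ as $k\to\infty$. Its entries for $\lambda\le0$ are exact for every $k$.

| Class | $-1<\lambda\le0$ | $\lambda\ge0$ |
|---|---|---|
| Gaussian pairs of rank $k$ [2], [3] | $-\frac12\log(1-\lambda^2)$ | $-\frac12\log(1-\lambda^2)$, for $\lambda<1$ |
| Log-concave linear channels of rank $k$ | $-\log(1-\lambda^2)$ | $-\lambda\log(1-\lambda)$, for $\lambda<1$ |
| Log-concave pairs with $p=q=k$ | $-\log(1-\lambda^2)$ | $(1-2\lambda)\log(1-2\lambda)-2(1-\lambda)\log(1-\lambda)$, for $\lambda<\frac12$ |

We have not determined whether $(p+q)/2$ can be replaced by $\min\{p,q\}$ in Theorem 2(i), nor the best constant in Theorem 1(i) for $\frac12\le\lambda<\lambda_m$.

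## References

[1] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, pp. 2307–2359, 2010.

[2] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

[3] J. Huffmann and M. Mittelbach, "On the distribution of the information density of Gaussian random vectors: Explicit formulas and tight approximations," arXiv:2105.03925.

[4] P. Czyż, F. Grabowski, J. E. Vogt, N. Beerenwinkel, and A. Marx, "On the properties and estimation of pointwise mutual information profiles," arXiv:2310.10240.

[5] S. Bobkov and M. Madiman, "Concentration of the information in data with log-concave distributions," *Ann. Probab.*, vol. 39, pp. 1528–1543, 2011.

[6] V. H. Nguyen, "Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem," *J. Funct. Anal.*, vol. 266, pp. 931–955, 2014.

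[7] L. Wang, *Heat Capacity Bound, Energy Fluctuations and Convexity*. Ph.D. thesis, Yale University, 2014.

[8] M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," arXiv:1508.04093.

[9] Y.-P. Hsieh and V. Cevher, "Dimension-free information concentration via exp-concavity," arXiv:1802.09301.

[10] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[11] F. Bolley, I. Gentil, and A. Guillin, "Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp–Lieb inequalities," arXiv:1507.01086.

[12] H. Knothe, "Contributions to the theory of convex bodies," *Michigan Math. J.*, vol. 4, pp. 39–52, 1957.

[13] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[14] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, pp. 257–269, 2002.

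[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
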